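# The Price of a Smooth Hidden Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous neural network, the input weights of the hidden units are a function of a continuous index. We study what it costs to require this function to be smooth. The targets are all one-hidden-layer tanh networks on the unit ball of $\mathbb R^d$ with bounded input weights and biases and total output weight at most one. The cost $A$ is the worst-case total output weight needed for uniform error $\varepsilon=e^{-L}$.

For layers with an $m$-dimensional index and a fixed bound on a fixed number of derivatives, we prove that $\log(A/\varepsilon)$ has order $L+L\min(d,L)/m$, with constants independent of $d$, $m$ and $\varepsilon$. In fixed dimension $d\ge2$, for curves in a Gevrey ball of order $s$, we prove that $\log A$ has order $L^{d/s}$ when $1\le s<d$, and that $A$ is at most polynomial in $1/\varepsilon$ when $s>d$. One curve drawn from a Gaussian process attains these two bounds after rescaling. Finally, for $d\ge3$, every entire function is exactly an integral of ridge functions along one fixed curve of directions. This curve can have any Gevrey order $s>d-1$, and no order $s<d-1$.

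## 1 Introduction

In (Le Roux and Bengio, 2007), the sum over the hidden units of a neural network was replaced by an integral along a curve in weight space. The authors observed that a function of $d$ variables is then approximately described by $d+1$ functions of one variable, much as in Kolmogorov's superposition theorem. They obtained fast discretization rates when these functions are smooth, asked which targets have such a description, and suggested generating the weights with a second network. Weights generated from an index have since been used in practice (Ha, Dai and Le, 2017; Solodskikh et al., 2023).

Their representation result uses step functions, which merely list the units of an ordinary network. The description is only simpler if the functions are regular. In this paper we measure the price of that regularity.

Let $\mathbb B_d$ be the closed Euclidean unit ball and $\tilde x=(x,1)$. A *layer* is a continuous map $V=(w,b):U\to\mathbb R^d\times\mathbb R$ on a compact index set. With a signed measure $\mu$ of output weights, it computes

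$$\phi(x)=\beta+\int_U\tanh\big(V(u)\cdot\tilde x\big)\,d\mu(u). \tag{1}$$

Fix $R\ge1$. Let $\mathcal N$ be the set of ordinary networks, of any width,

$$f(x)=\sum_i a_i\tanh(w_i\cdot x+b_i),\qquad \sum_i|a_i|\le1,\quad |w_i|,|b_i|\le R .$$

For a class $\mathcal V$ of layers, define

$$A(\varepsilon,\mathcal V)=\sup_{f\in\mathcal N}\ \inf\Big\{\|\mu\|:\ V\in\mathcal V,\ \beta\in\mathbb R,\ \sup_{\mathbb B_d}|f-\phi|\le\varepsilon\Big\}, \tag{2}$$

where $\|\mu\|$ is the total variation. The layer may depend on the target, so our lower bounds apply to trained layers. Throughout, $\varepsilon\le1/4$ and $L=\log(1/\varepsilon)$.

Can a smooth layer do the work of an unstructured one? We give three answers.

1. With finitely many bounded derivatives, a curve costs $\exp\Theta(L^2)$ in high dimension. The cost is therefore bounded independently of $d$, but it is not polynomial in $1/\varepsilon$. An index dimension of order $\min(d,L)$ is necessary and sufficient for a cost $\varepsilon^{-O(1)}$ (Theorem 1).
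2. In fixed dimension, a curve of Gevrey order $s$ costs $\exp\Theta(L^{d/s})$ if $s<d$, and at most a power of $1/\varepsilon$ if $s>d$ (Theorem 2).
3. With sign units and free biases, a smooth curve of directions represents all entire functions exactly on the ball (Theorem 3).

It is known that density survives strong restrictions on the input weights (Hornik, 1993) or on their directions (Lin and Pinkus, 1993). These results do not bound the output weights. Quantitative constructions for analytic activations (Mhaskar, 1996; De Ryck, Lanthaler and Mishra, 2021; Li, Mao and Xu, 2026) do not confine the units to a layer of bounded smoothness. Attali (2026) studies limits that come from the size of the coefficients and the regularity of the activation. Ehler et al. (2021) approximate probability measures by curves whose length grows with the accuracy, whereas our lengths stay bounded. We know of no published matching bounds for (2).

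We write $\Pi_n$ for the polynomials of total degree at most $n$, and $\|P\|_1,\|P\|_2$ for norms of the coefficient vector. The letters $c,C$ denote positive constants that may change from line to line.

## 2 Layers of finite smoothness

### 2.1 Core idea

A layer with small weights is a perturbation of a constant, so it is easy to make it smooth. It can imitate large weights by extrapolation, provided that no polynomial is too small on it. Extracting polynomials from small weights is a classical idea (Mhaskar, 1996). We need a version whose constants do not depend on the dimension.

Let $b_0=\pi/(2\sqrt3)<1$ and write $\tanh(b_0+t)=\sum_k\sigma_kt^k$. We will use

$$|\tanh^{(k)}(t)|\le2\,k!\quad(t\in\mathbb R),\qquad |\sigma_k|\ge 2^{-k}/6 . \tag{3}$$

The first bound is Cauchy's estimate, since $|\tanh|\le2$ on the strip $|\mathrm{Im}\,t|\le1$. The second is clear for $k=0$. For $k\ge1$, partial fractions give $\sigma_k=-\sum_{j\in\mathbb Z}p_j^{-k-1}$, where

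$$p_j=i\pi(j+\tfrac12)-b_0,\qquad |p_j|^2=\tfrac{\pi^2}{3}(3j^2+3j+1).$$

As $p_0=\overline{p_{-1}}$ has argument $2\pi/3$, these two terms sum to a modulus of at least $|p_0|^{-k-1}$. The other terms contribute at most $2|p_0|^{-k-1}\sum_{j\ge1}\frac1{3j(j+1)}=\frac23|p_0|^{-k-1}$. Since $|p_0|<2$, (3) follows.

**Lemma 1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $v:U\to\mathbb B_d$ be continuous, $\theta$ a unit vector, $n\ge1$ and $\lambda\ge0$. Suppose that*

$$\sup_{|t|\le1}|P(t\theta)|\le e^{\lambda n}\sup_U|P\circ v|\qquad\text{for all }P\in\Pi_{2n}. \tag{4}$$

*Let $p$ be a real polynomial of degree at most $n$ with $|p|\le1$ on $[-1,1]$, and let $0<\rho\le1/2$. Then some finitely supported $\mu$ satisfies $\|\mu\|\le(C_0e^\lambda/\rho)^n$ and*

$$\sup_{x\in\mathbb B_d}\Big|p(\theta\cdot x)-\int\tanh(\rho\, v(u)\cdot x+b_0)\,d\mu(u)\Big|\le(C_0e^\lambda\rho)^n .$$

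*Proof.* A univariate polynomial of degree $k$ that is bounded by 1 on $[-1,1]$ is bounded by $(1+\sqrt2)^k$ on the unit disc. Its coefficients are therefore at most $3^k$.

Write $p(t)=\sum \pi_kt^k$, let $P_k$ be the homogeneous part of degree $k$ of $P\in\Pi_{2n}$, and set

$$\ell(P)=\sum_{k\le n}\pi_k\,\sigma_k^{-1}\rho^{-k}P_k(\theta).$$

By (3) and (4), $|\ell(P)|\le(Ce^\lambda/\rho)^n\sup_U|P\circ v|$. The theorems of Hahn–Banach and Carathéodory give a finitely supported $\mu$ with $\|\mu\|\le(Ce^\lambda/\rho)^n$ and $\ell(P)=\int P\circ v\,d\mu$.

Take $P(y)=\sum_{k\le2n}\sigma_k(\rho\,y\cdot x)^k$. Then $\ell(P)=p(\theta\cdot x)$, and $P(y)$ differs from $\tanh(\rho\, y\cdot x+b_0)$ by at most $2\rho^{2n}$ on $\mathbb B_d$. □

**Corollary 1.** *Let $n=\lceil C_1L\rceil$, for a suitable $C_1\ge4$ depending only on $R$. Suppose that (4) holds for the direction of each nonconstant unit of $f\in\mathcal N$, and that $0<\rho\le e^{-\lambda-1}/C_0$. Then the layer $(\rho v,b_0)$ approximates $f$ within $\varepsilon/2$, with $\|\mu\|\le2\rho^{-2n}$.*

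*Proof.* Each function $t\mapsto\tanh(|w_i|t+b_i)$ is holomorphic and bounded by 2 for $|\mathrm{Im}\,t|\le1/R$. By Bernstein's approximation theorem, it is within $\varepsilon/4$ on $[-1,1]$ of a polynomial $p$ of degree at most $n$. Applying Lemma 1 to $p/2$ adds an error of at most $2e^{-n}\le\varepsilon/4$. Sum over the units, putting the constant ones into $\beta$. □

### 2.2 How large must the output weights be?

Let $\mathcal C^r_B$ be the class of $C^r$ layers on $U=\mathbb B_m$ with $\|D^jV\|\le B$ for $0\le j\le r$, in Euclidean operator norms.

**Theorem 1.** *Let $r\ge1$ and $B\ge2$. There are $c,C>0$, depending only on $r,B,R$, such that for all $d,m\ge1$ and all $\varepsilon\le1/4$,*

$$c\Big(L+\frac{L\min(d,L)}m\Big)\le\log\frac{A(\varepsilon,\mathcal C^r_B)}{\varepsilon}\le C\Big(L+\frac{L\min(d,L)}m\Big).$$

*Moreover, let $\mathcal V$ consist of all layers on $\mathbb B_m$ for which $w$ is $B$-Lipschitz and $|w|\le B$, with no bound on the biases. Then, with absolute constants,*

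$$\log A(\varepsilon,\mathcal V)\ge c\,\frac{L\min(d,L)}m-CL\log B. \tag{5}$$

Inequality (5) covers piecewise affine layers and layers generated by another network, whenever they satisfy these bounds. It keeps its order even when $B$ is as large as $\exp(c'\min(d,L)/m)$, for a small absolute $c'$. The next two subsections prove the theorem.

### 2.3 Upper bound

Fix a smooth radial function $\psi:\mathbb R^m\to[0,1]$ that equals 1 on $\frac12\mathbb B_m$ and is supported in the open unit ball. We take the same profile for all $m$, so its first $r$ derivatives are bounded independently of $m$.

For every $N\ge1$, the ball $\frac12\mathbb B_m$ contains $N$ disjoint open balls of radius

$$\delta=N^{-1/m}/8 .$$

Indeed, by comparison of volumes, a maximal $2\delta$-separated subset of $\frac14\mathbb B_m$ has at least $N$ points.

*A star, for any $d$.* We first sample units, as in (Barron, 1993). Since tanh is odd, we may assume $a_i\ge0$. Draw $h$ units independently with probabilities proportional to $a_i$, and give each the weight $\sum_i a_i/h$. By symmetrization and the contraction inequality (Ledoux and Talagrand, 1991), the expected uniform error is at most $8R/\sqrt h$. Thus $f$ is within $\varepsilon/2$ of some $f'\in\mathcal N$ with $h=\lceil(16R/\varepsilon)^2\rceil$ units.

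Let $\theta_1,\dots,\theta_N$, with $N=2h$, be the directions of these units and their opposites. Constant units receive arbitrary directions. With $u_i$ the centers of the $N$ balls, put

$$v(u)=\sum_i\theta_i\,\psi\big((u-u_i)/\delta\big).$$

The image of $v$ contains each segment $[-\theta_i,\theta_i]$, so (4) holds with $\lambda=0$. For $\rho=c\delta^r$, the layer $(\rho v,b_0)$ belongs to $\mathcal C^r_B$. Since $\log(1/\rho)\le C(1+L/m)$, Corollary 1 applied to $f'$ gives $\log A\le CL(1+L/m)$.

*A Cantor set, for $d\le L$.* Take $N=7^d$ and $q=\delta^r/2$, and let $\mathcal K=\{\sum_{k\ge1}\pm q^k\}$. We claim that

$$\sup_{[-1,1]^d}|P|\le2^{k+d}(4q^{-2})^k\sup_{\mathcal K^d}|P|\qquad(P\in\Pi_k). \tag{6}$$

Let $t_j\in\mathcal K$ have its signs given by the binary digits of $j\ge0$, least significant first. If $2^e$ is the largest power of 2 dividing $i-j$, then $|t_i-t_j|\ge q^{e+1}$. For $i\le a$, the exponent of 2 in $i!\,(a-i)!$ is at most $a$. Hence

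$$\prod_{0\le j\le a,\ j\ne i}|t_i-t_j|\ge q^{2a}.$$

The divided difference at $t_0,\dots,t_a$ thus has norm at most $(a+1)q^{-2a}$, and the corresponding Newton polynomial is bounded by $2^a$ on $[-1,1]$. The tensor-product Newton expansion of $P$ has at most $\binom{k+d}d\le2^{k+d}$ terms, each of total order at most $k$. This proves (6).

Now tile $\mathbb R^d$ by cubes of side $2/\sqrt d$. Those meeting $\mathbb B_d$ lie in $3\mathbb B_d$ and have centers $z_i$ with $|z_i|\le2$. There are at most $7^d$ of them, because $\mathrm{vol}\,\mathbb B_d\le(2\pi e/d)^{d/2}$.

We build a tree of labelled balls in $U$. At level 0, take one ball of radius $\delta$ for each $z_i$, with label $z_i$. In the inner half of each ball of level $k-1$, take $2^d$ disjoint balls of radius $\delta^{k+1}$, labelled by the vectors $q^kd^{-1/2}(\pm1,\dots,\pm1)$. Let $3v$ be the sum, over all balls, of the label times the copy of $\psi$ fitted to that ball.

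Then $|v|\le1$, and the first $r$ derivatives of $v$ are bounded by $C\sum_kq^k\delta^{-r(k+1)}\le C\delta^{-r}$. At the limit points of nested balls, $3v$ takes every value in $\bigcup_i(z_i+d^{-1/2}\mathcal K^d)$.

For $P\in\Pi_{2n}$, Chebyshev's growth bound along lines gives $\sup_{\mathbb B_d}|P|\le6^{2n}\sup_{y\in\mathbb B_d}|P(y/3)|$. Apply (6) on each cube. Since $d\le n$, we obtain (4) for every $\theta$, with $e^\lambda=Cq^{-4}$. Corollary 1 with $\rho=c\delta^re^{-\lambda}$ gives $\log A\le CL(1+d/m)$. This second layer depends on neither $f$ nor $\varepsilon$. □

### 2.4 Lower bound

We construct a linear functional that detects the target but nearly vanishes on every unit of the layer.

Let $1\le d'\le n$ and $N=4n$. Let $\Phi$ be the probability density on $\mathbb R^{d'}$ proportional to $(1-|x|^2)_+^{N+1}$. For a real homogeneous polynomial $Q$ of degree $N$, put

$$\Lambda_Q(g)=\frac1{N!}\int g\;Q(\partial)\Phi\,dx .$$

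For smooth $g$, integration by parts shows that this equals $\frac1{N!}\int\Phi\;Q(\partial)g\,dx$.

**Lemma 2.** *If $|Q|\le1$ on $\mathbb B_{d'}$, then $|\Lambda_Q(g)|\le C_2^n\sup_{\mathbb B_{d'}}|g|$, where $C_2$ is absolute.*

*Proof.* A homogeneous polynomial $H$ of degree $k$ satisfies

$$|H(z)|\le(2|z|)^k\sup_{\mathbb B_{d'}}|H|\qquad(z\in\mathbb C^{d'}), \tag{7}$$

because $H((x+iy)/2)$ is a Fourier coefficient of $t\mapsto H(x\cos t+y\sin t)$.

For the uniform probability on the unit sphere $S\subset\mathbb C^{d'}$, the monomials are orthogonal, and $\int_S|z^\alpha|^2=(d'-1)!\,\alpha!/(|\alpha|+d'-1)!$. Hence, for every polynomial $G$,

$$\frac{Q(\partial)G(x)}{N!}=\binom{N+d'-1}{N}\int_S\overline{Q(z)}\,G(x+z)\,dz .$$

For $G(z)=(1-\sum z_i^2)^{N+1}$ and $|x|\le1$, this is at most $2^{N+d'}2^N5^{N+1}$ in modulus. Finally $\int_{\mathbb B_{d'}}G\ge2^{-d'}(3/4)^{N+1}\mathrm{vol}\,\mathbb B_{d'}$, which bounds the normalizing constant of $\Phi$. □

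*Proof of the lower bounds in Theorem 1.* Evaluating the target $\tanh x_1$ at $x=\pm e_1$ shows that $A\ge1/2$. Hence $\log(A/\varepsilon)\ge L/2$, and it is enough to prove (5).

Let $n=\lfloor\kappa L\rfloor$, for a small absolute $\kappa$ chosen below, and put

$$d'=\min(d,n),\qquad\delta=3\,(2/3)^{(d'-1)/m}.$$

If $n=0$ or $\delta>1$, then $\min(d,L)\le Cm$ and (5) follows from $A\ge1/2$. Assume otherwise. We restrict the inputs to the first $d'$ coordinates and project $w$ accordingly.

*The target.* Let $F(x)=\int(\theta\cdot x)^Nd\theta$, with $\theta$ uniform on the unit sphere of $\mathbb R^{d'}$. By Carathéodory's theorem, $F$ is a finite convex combination of powers $(\theta\cdot x)^N$. Apply Lemma 1 to each power, with $v(t)=t\theta$ on $[-1,1]$ and $\lambda=0$. This gives a network $F'$ of total output weight at most $(C_0/\rho)^N$, within $(C_0\rho)^N$ of $F$.

Fix an absolute $\rho\le1/2$ with $C_2(C_0\rho)^4\le1/16$. Our target is $f=(\rho/C_0)^NF'\in\mathcal N$. Let $\phi$ approximate it within $\varepsilon$, with $V\in\mathcal V$.

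*An auxiliary polynomial.* Choose a $\delta$-net $\{u_j\}$ of $\mathbb B_m$ with at most $(3/\delta)^m=(3/2)^{d'-1}$ points. We seek a real homogeneous $P\neq0$ of degree $2n$ whose derivatives of order $n$ vanish at every $w(u_j)$. The ratio of the number of unknowns to the number of conditions per point is

$$\binom{2n+d'-1}{d'-1}\Big/\binom{n+d'-1}{d'-1}=\prod_{j=1}^{d'-1}\frac{2n+j}{n+j}>(3/2)^{d'-1},$$

so $P$ exists. By Euler's identity, its derivatives of lower order vanish at these points too. Normalize so that $\sup_{\mathbb B_{d'}}|P|=1$.

Suppose $|u-u_j|\le\delta$. The function $\zeta\mapsto P\big(w(u_j)+\zeta(w(u)-w(u_j))/\delta\big)$ vanishes to order at least $n$ at 0. By (7), it is bounded by $(4B)^{2n}$ on the unit disc. Schwarz's lemma at $\zeta=\delta$ gives

$$|P(w(u))|\le(4B)^{2n}\delta^n\qquad\text{for all }u. \tag{8}$$

*Comparison.* Take $Q=P^2$. The homogeneous polynomials of degree $2n$ form a rotation-invariant space of dimension at most $8^n$. Its reproducing kernel on the sphere therefore equals this dimension on the diagonal, and

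$$\Lambda_Q(F)=\int P(\theta)^2d\theta\ge8^{-n}. \tag{9}$$

By Lemma 2 and the choice of $\rho$, $\Lambda_Q(F')\ge8^{-n}/2$. So $\Lambda_Q(f)\ge C_3^{-n}$ for an absolute $C_3$. Choose $\kappa$ so that $(2C_2C_3)^n\le1/\varepsilon$. Then $\Lambda_Q(\phi)\ge C_3^{-n}/2$.

On the other hand, $\Lambda_Q(1)=0$, and (3) gives $|\Lambda_Q(\tanh(w\cdot x+b))|\le2P(w)^2$. With (8), this yields

$$\|\mu\|\ge\tfrac14\,C_3^{-n}(4B)^{-4n}\delta^{-2n}.$$

Since $n\ge\kappa L/2$ and $d'\ge\kappa\min(d,L)/2$, taking logarithms proves (5). □

### 2.5 Are variable output weights necessary?

They are not. The following is a sharp form, with smooth functions, of the representation by $d+1$ univariate functions in (Le Roux and Bengio, 2007).

**Corollary 2.** *For each $r\ge1$ there is $B_r$ such that every $f\in\mathcal N$ is within $\varepsilon$ on $\mathbb B_d$ of a function*

$$\beta+\alpha\int_0^1\tanh(V(z)\cdot\tilde x)\,dz,\qquad |V^{(j)}|\le B_r\ \ (0\le j\le r),$$

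*with $\log|\alpha|\le CL\min(d,L)$. When $\min(d,L)\ge C$, some $f\in\mathcal N$ requires $\log|\alpha|\ge cL\min(d,L)$. The constants $c,C$ depend only on $r$ and $R$.*

*Proof.* The lower bound is (5). For the upper bound, take $V$ and $\mu$ from Section 2.3, with $m=1$, $B=2$ and accuracy $\varepsilon/2$. The layer is constant outside $[-\frac12,\frac12]$, so it extends to $\mathbb R$.

Let $\chi$ be smooth, odd and equal to 1 on $[\frac12,1]$. Then $V_1(u)=\chi(u)V(8|u|-6)$ is odd on $[-1,1]$ and contains a copy of $V$. Move $\mu$ to this copy, mollify it at scale $\eta=c\varepsilon/(1+\|\mu\|)$, and let $a$ be the odd part of the resulting density. The output changes by at most $\varepsilon/2$, and $\|a\|_{C^r}\le C\|\mu\|\eta^{-r-1}$.

Put $\alpha=1+2\|a\|_{C^r}$. The map $z(u)=u+\alpha^{-1}\int_{-1}^ua$ is a diffeomorphism of $[-1,1]$, and the first $r$ derivatives of its inverse are bounded in terms of $r$. Since $V_1$ is odd,

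$$\alpha\int_{-1}^1\tanh\big(V_1(u(z))\cdot\tilde x\big)dz=\int_{-1}^1(\alpha+a)\tanh(V_1\cdot\tilde x)\,du=\int_{-1}^1a\tanh(V_1\cdot\tilde x)\,du .$$

Rescaling the interval finishes the proof. □

## 3 Infinitely smooth layers

This section concerns closed curves: $U=\mathbb T=\mathbb R/2\pi\mathbb Z$, with normalized measure $du$. The dimension $d\ge2$ is now fixed. Constants may depend on every fixed parameter, but not on $\varepsilon$ or on degrees of polynomials.

### 3.1 A prior distribution over layers

Fix $s\ge1$ and $\tau>0$, and define

$$\|g\|_{(s)}=\sum_{k\in\mathbb Z}|\hat g(k)|\,e^{\tau|k|^{1/s}} .$$

This norm is submultiplicative. It is finite for some $\tau$ exactly when $g$ has Gevrey order $s$, that is, when $|g^{(j)}|\le C^{j+1}(j!)^s$ for all $j$. A smaller $s$ means a smoother function, and $s=1$ means analytic. Let $\mathcal G^s_B$, for $B\ge1$, be the class of layers whose coordinates have norm at most $B$.

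We compare this class with one sample of the stationary Gaussian process

$$\Gamma_i(u)=2\sum_{k\ge1}e^{-2\tau k^{1/s}}\big(g_{ik}\cos ku+g'_{ik}\sin ku\big),\qquad i=1,\dots,d, \tag{10}$$

where the $g_{ik},g'_{ik}$ are independent standard normal variables. The variable $Z=1+\sum_i\|\Gamma_i\|_{(s)}$ has finite mean.

**Theorem 2.** *Let $A=A(\varepsilon,\mathcal G^s_B)$. For all sufficiently small $\varepsilon$:*

- *if $1\le s<d$, then $cL^{d/s}\le\log A\le CL^{d/s}$;*
- *if $s=d$, then $\log A\le CL\log L$;*
- *if $s>d$, then $\log A\le CL$.*

*Almost surely, the upper bounds are attained for all targets by the layer $(\rho\Gamma/Z,b_0)$, with $C$ depending on $\Gamma$. The scalar $\rho$ does not depend on the target. If $s>d$, it does not depend on $\varepsilon$ either.*

Thus, for $s<d$, training the curve improves the worst-case value of $\log A$ by at most a constant factor over drawing it from the prior and rescaling it.

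For $n\ge1$, put

$$K=\lfloor\log_2n\rfloor+1,\qquad D=\dim\Pi_n=\binom{n+d}d,\qquad\lambda_n=\sum_{t=1}^K2^{t(d/s-1)} .$$

In the three cases above, $\lambda_n$ has order $n^{d/s-1}$, $\log(2n)$ and $1$ respectively. The upper bounds rest on the following inequality.

**Proposition 1.** *Almost surely there is $C$ such that $\|P\|_1\le e^{Cn\lambda_n}\sup_{\mathbb T}|P\circ\Gamma|$ for all $n\ge1$ and all $P\in\Pi_n$.*

For $s>d$, this says in the language of complex analysis that the curve is not pluripolar. A $C^\infty$ curve in $\mathbb C^2$ with that property was built by Diederich and Fornæss (1982). Gevrey curves of order $s<d$ are pluripolar (Coman, Levenberg and Poletsky, 2005; Eroshkin, 2007).

### 3.2 A determinant modulo 2

We need a lower bound for a determinant whose expansion could contain many cancellations. An odd coefficient cannot be zero, so we compute modulo 2, where squaring is additive. Building a basis from products indexed by binary digits is the digit principle of Carlitz (see Conrad, 2000).

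Let $c_{ij}$, for $1\le i\le d$ and $0\le j\le dK$, be indeterminates, and let

$$\gamma_i(z)=\sum_jc_{ij}\,y_j,\qquad y_j=z^{2^j}+z^{-2^j}.$$

Give $c_{ij}$ the weight $2^{j/s}$. The weight of a monomial is the sum of the weights of its factors.

**Lemma 3.** *There is a set $J$ of $D$ integers such that the polynomial $\det\big([z^k]\gamma^\alpha\big)_{|\alpha|\le n,\,k\in J}\in\mathbb Z[c]$ has a monomial with odd coefficient and weight at most $2dnD\lambda_n$.*

*Proof.* Reduce modulo 2. For a polynomial in the $c_{ij}$, let $\mathrm{val}$ be the least weight of its monomials. This is a valuation, and it extends to the field $\mathbb F=\mathbb F_2(c)$.

For $0\ne g\in\mathbb F[z,z^{-1}]$, let $\mathrm{val}(g)$ be the least valuation of a coefficient, and $\mathrm{top}(g)$ the largest exponent at which it occurs. Both quantities are additive under products.

For a finite family $(g_i)$, let $\mathrm{val}(\bigwedge g_i)$ be the least valuation of a maximal minor of its coefficient matrix. It is unchanged by unitriangular changes of the family. If the numbers $\mathrm{top}(g_i)$ are distinct, then

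$$\mathrm{val}\Big(\bigwedge g_i\Big)=\sum\mathrm{val}(g_i). \tag{11}$$

To see this, divide each $g_i$ by its coefficient at $\mathrm{top}(g_i)$. All entries then have nonnegative valuation. The submatrix on the columns $\mathrm{top}(g_i)$, suitably ordered, is unitriangular up to entries of positive valuation.

*Powers of 2.* In characteristic 2,

$$\gamma_i^{2^l}=\sum_jc_{ij}^{2^l}\,y_{j+l}.$$

Fix $k\le K$. Consider the coefficient matrix with rows $(i,l)$, $0\le l<k$, and columns $y_0,\dots,y_{dk-1}$. Distinct permutations with nonzero terms contribute distinct monomials to its determinant. Indeed, the exponent of $c_{ij}$ has binary digit $l$ equal to 1 exactly when row $(i,l)$ is sent to column $j+l$. So there is no cancellation.

We choose one permutation. Write $l=k-t$ with $1\le t\le k$. Send row $(1,l)$ to column $l$. For $i\ge2$, send row $(i,l)$ to column $k+(d-1)(t-1)+i-2$. This is a bijection. Row $(i,l)$ uses a variable $c_{ij}$ with $j\le dt$, so it contributes weight at most $2^{k-t}2^{dt/s}$. Hence

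$$\mathrm{val}\Big(\bigwedge_{i,\ l<k}\gamma_i^{2^l}\Big)\le d\,2^k\lambda_n. \tag{12}$$

*Elimination.* Order the pairs $(i,l)$, $l<K$, first by $l$ and then by $i$. Obtain $h_{il}$ from $\gamma_i^{2^l}$ by subtracting, for each earlier $h$ in turn, the multiple of $h$ that cancels the coefficient at $\mathrm{top}(h)$. By (12), $h_{il}\ne0$.

Each pivot has the least valuation in its row, so these subtractions never lower the valuation. Hence $\mathrm{val}(h_{il})\ge0$. The $h_{il}$ are combinations of the $y_j$, so the numbers $\mathrm{top}(h_{il})$ are powers of 2. They are distinct by construction. Equations (11) and (12) with $k=l+1$ now give

$$\mathrm{val}(h_{il})\le2d\,2^l\lambda_n .$$

*All monomials.* For $|\alpha|\le n$, write $\alpha_i=\sum_l\alpha_{il}2^l$ in binary, and put $H_\alpha=\prod_{i,l}h_{il}^{\alpha_{il}}$. Then $\mathrm{val}(H_\alpha)\le2dn\lambda_n$. The numbers $\mathrm{top}(H_\alpha)$ are distinct, by uniqueness of binary expansions.

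Regard $h_{il}$ as a polynomial in $\gamma_1<\dots<\gamma_d$. Its leading term in the graded lexicographic order is $\gamma_i^{2^l}$. So $(H_\alpha)$ is a unitriangular change of $(\gamma^\alpha)_{|\alpha|\le n}$, and (11) finishes the proof. □

### 3.3 Polynomials on the random curve

**Lemma 4.** *Let $Q$ be a homogeneous complex polynomial of degree $M$, and let $q$ be its coefficient at a vertex of its Newton polytope. For a real standard Gaussian vector $g$, we have $\mathbb E\log|Q(g)|\ge\log|q|-CM$, with $C$ absolute.*

*Proof.* By Jensen's formula, the mean log-modulus of a trigonometric polynomial is at least the log-modulus of its highest coefficient. Apply this to $t\mapsto Q(g\cos t+g'\sin t)$, where $g'$ is an independent copy of $g$. Since $g\cos t+g'\sin t$ has the law of $g$, we get

$$\mathbb E\log|Q(g)|\ge\mathbb E\log|Q(\zeta)|,\qquad\zeta=(g-ig')/2 .$$

Let $e$ be the vertex. Choose an integer vector $\nu$ such that $e$ is the unique maximizer of $\nu\cdot e'$ over the exponents $e'$ of $Q$. The law of $\zeta$ is invariant under $\zeta_j\mapsto\exp(i\nu_jt)\zeta_j$. Jensen's formula in $t$ gives $\mathbb E\log|Q(\zeta)|\ge\mathbb E\log|q\zeta^e|=\log|q|+M\,\mathbb E\log|\zeta_1|$. □

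*Proof of Proposition 1.* With $J$ from Lemma 3, let $\Delta_n=\det\big(\widehat{\Gamma^\alpha}(k)\big)_{|\alpha|\le n,\,k\in J}$. The inequalities of Hadamard and Bessel give $|\Delta_n|\le Z^{nD}$. Thus

$$X_n=\log Z-\frac{\log|\Delta_n|}{nD}\ge0 .$$

*Size of the determinant.* Truncate (10) at a frequency $T\ge2^{dK}$. The corresponding determinant $\Delta_{n,T}$ is a homogeneous polynomial of degree $M\le nD$ in the variables $e^{-2\tau k^{1/s}}g_{ik}$ and $e^{-2\tau k^{1/s}}g'_{ik}$. Its coefficients lie in $\mathbb Z[\sqrt{-1}]$. Give these variables the weight $k^{1/s}$.

Setting to zero all variables except the cosine ones at the frequencies $2^j$, $j\le dK$, gives the polynomial of Lemma 3. A linear weight is minimized at a vertex, so some vertex of the Newton polytope has weight at most $2dnD\lambda_n$. Its coefficient has modulus at least 1. In the variables $g,g'$, this coefficient has modulus at least $e^{-4\tau dnD\lambda_n}$, and Lemma 4 gives

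$$\mathbb E\log|\Delta_{n,T}|\ge-CnD\lambda_n. \tag{13}$$

As $\log|\Delta_{n,T}|\le nD\log Z$, Fatou's lemma lets $T\to\infty$ and gives $\mathbb EX_n\le C\lambda_n$. If $s>d$, a second use of Fatou's lemma gives $\liminf X_n<\infty$ almost surely.

If $s\le d$, we use the inequality of Carbery and Wright (2001). It states that a nonzero real polynomial $p$ of degree at most $k$ in independent standard Gaussians satisfies $\Pr\big(|p|\le t^k(\mathbb Ep^2)^{1/2}\big)\le Ckt$, with $C$ absolute. Take $p=|\Delta_{n,T}|^2$ and $t=1/(Mn^2)$. Here $\log(1/t)\le C\lambda_n$, so (13) and Jensen's inequality give

$$\Pr\big(\log|\Delta_{n,T}|<-CnD\lambda_n\big)\le C/n^2 .$$

The same bound holds in the limit $T\to\infty$, and the Borel–Cantelli lemma applies. In all cases, there is almost surely a constant $C$ with

$$\inf_{n\ge2k}X_n\le C\lambda_k\qquad\text{for all }k\ge1. \tag{14}$$

*From the determinant to one polynomial.* This step is in the spirit of the comparison of capacities in (Levenberg and Taylor, 1984). Let $\mathcal M(Q)$ be the Mahler measure, that is, the geometric mean of $|Q|$ on the unit torus. It is multiplicative, and for $Q\in\Pi_n$ it satisfies $2^{-dn}\|Q\|_1\le\mathcal M(Q)\le\|Q\|_2$ (Mahler, 1962).

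Let $P\in\Pi_k$ with $\mathcal M(P)=1$, and suppose that $\delta=\sup|P\circ\Gamma|<1$. Take $n\ge2k$ and $q=\lfloor n/2k\rfloor\ge n/4k$.

The map $Q\mapsto Q\circ\Gamma$ from $(\Pi_n,\|\cdot\|_2)$ to $L^2(\mathbb T)$ has norm at most $(2^dZ)^n$. The subspace $P^q\,\Pi_{\lfloor n/2\rfloor}$ has dimension at least $2^{-d}D$, and on it

$$\sup|(P^qQ)\circ\Gamma|\le\delta^q(2^dZ)^n\mathcal M(Q)\le\delta^q(2^dZ)^n\|P^qQ\|_2 .$$

The minor $\Delta_n$ is bounded by the product of the singular values of this map, so

$$|\Delta_n|\le\delta^{\,q2^{-d}D}(2^dZ)^{nD}.$$

Therefore $\log(1/\delta)\le2^{d+2}k(X_n+d)$. This also holds trivially if $\delta\ge1$. Together with (14) and $\|P\|_1\le2^{dk}$, it proves the proposition. □

### 3.4 Random layers versus trained layers

*Proof of Theorem 2.* The curve $v=\Gamma/Z$ lies in $\mathbb B_d$. For $P\in\Pi_{2n}$, Proposition 1 gives

$$\sup_{\mathbb B_d}|P|\le Z^{2n}\|P(\cdot/Z)\|_1\le e^{Cn\lambda_n}\sup|P\circ v| .$$

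So (4) holds for every direction with $\lambda=C\lambda_n$, or with a constant $\lambda$ if $s>d$. Corollary 1 with $\rho=e^{-\lambda-1}/C_0$ gives the three upper bounds, and the layer belongs to $\mathcal G^s_B$.

Now let $s<d$ and $T=\log(2A/\varepsilon)$. We count effective parameters.

*Few parameters suffice.* Let $V\in\mathcal G^s_B$ and $\|\mu\|\le2A$. We make three replacements in (1).

1. Replace $V$ by its Fourier truncation $V_N$ at frequency $N=\lceil C'T^s\rceil$.
2. Replace tanh on $[-(d+1)B,(d+1)B]$ by a polynomial $p$ of degree at most $k=\lceil CT\rceil$, with error at most $e^{-T}$ and $\|p\|_1\le C^k$.
3. Truncate the Fourier series of $u\mapsto p(V_N(u)\cdot\tilde x)$ at frequency $N$.

By submultiplicativity, the function in step 3 has $\|\cdot\|_{(s)}$-norm at most $C^k$. So for $C'$ large, each step changes the integrand by at most $e^{-T}$ and the output by at most $\varepsilon$.

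The result $G(x;\xi)$ is, for each $x$, a polynomial of degree at most $k+1$ in a vector $\xi$ of $N'\le CT^s$ real parameters. These are $\beta$ and the Fourier coefficients of $V$ and $\mu$ up to frequency $N$. Every $f\in\mathcal N$ is within $4\varepsilon$ of some $G(\cdot\,;\xi)$.

*There are many targets.* Consider the $2^{nD}$ polynomials in $\Pi_n$ with coefficients in $\{0,\dots,2^n-1\}$. Let $X\subset\mathbb B_d$ be a set of $D$ points maximizing the modulus of the Vandermonde determinant. Lagrange interpolation gives $\sup_{\mathbb B_d}|P|\le D\max_X|P|$ on $\Pi_n$. Also $\|P\|_1\le C^n\sup_{\mathbb B_d}|P|$. So any two of our polynomials differ by at least $C^{-n}$ somewhere on $X$.

By polarization, a monomial of degree $j$ is a combination of powers $(\theta\cdot x)^j$, $|\theta|=1$, with total weight at most $j^j/j!\le e^j$. Apply Lemma 1 on segments, with $\rho$ a small enough constant that the errors are below a quarter of the separation. After dividing by $C^n$, we obtain $2^{nD}$ members of $\mathcal N$ that are pairwise $C_4^{-n}$-separated on $X$. Take $n=\lfloor cL\rfloor$ with $C_4^{-n}\ge10\varepsilon$.

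*Counting.* The approximants of these targets are $2\varepsilon$-separated on $X$ and bounded by 2. They therefore give distinct sign patterns to the $H\le5D/\varepsilon$ polynomials

$$\xi\mapsto G(x;\xi)-j\varepsilon,\qquad x\in X,\quad j\in\mathbb Z,\quad |j|\le2/\varepsilon .$$

By Warren's theorem (Warren, 1968; see Goldberg and Jerrum, 1995, for zero signs), $H$ real polynomials of degree at most $k+1$ in $N'$ variables have at most $(C(k+1)H)^{N'}$ sign patterns. The upper bound already proved gives $\log(C(k+1)H)\le CL$. Hence $nD\le CLT^s$, so $T\ge cL^{d/s}$. Since $d/s>1$, the same bound holds for $\log A$. □

### 3.5 Exact representation with sign units

A network (1) is analytic and bounded on all of $\mathbb R^d$, so it cannot coincide on the ball even with a nonconstant linear function. Sign units with free biases remove this obstruction.

**Theorem 3.** *Let $d\ge3$.*

*(i) Let $s>d-1$, let $\Gamma$ be the process (10) in dimension $d-1$, and put $\theta=(\Gamma,1)$. Almost surely, for every entire function $f$ that is real on $\mathbb R^d$, there is $G\in C^\infty(\mathbb T\times\mathbb R)$ with*

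$$f(x)=\int_{\mathbb T}G\big(u,\theta(u)\cdot x\big)\,du\qquad(x\in\mathbb R^d).$$

*In particular, for $T>\sup|\theta|$ there are $\beta$ and a smooth function $a$ such that, on $\mathbb B_d$,*

$$f(x)=\beta+\int_{\mathbb T}\int_{-T}^Ta(u,b)\,\mathrm{sign}\big(\theta(u)\cdot x-b\big)\,db\,du .$$

*(ii) Let $1\le s<d-1$, and let $\theta:\mathbb T\to\mathbb R^d\setminus\{0\}$ be any curve of Gevrey order $s$. The entire function $f_0(x)=\int_{|\xi|=1}\cosh(\xi\cdot x)\,d\xi$ does not equal $\int G(u,\theta(u)\cdot x)\,d\mu(u)$ on $\mathbb B_d$ for any bounded Borel $G$ and finite signed measure $\mu$.*

*Proof.* (i) For $P\in\Pi_n$ in $d-1$ variables, Proposition 1 gives $\sup|P\circ\Gamma|\ge C^{-n}\|P\|_1$. The derivative of $P\circ\Gamma$ is at most $C^n\|P\|_1$. Hence also $\|P\circ\Gamma\|_{L^2}\ge C^{-n}\|P\|_1$, with a larger $C$.

Write $f=\sum f_\alpha x^\alpha$. The functions $\theta^\alpha$ with $|\alpha|=n$ are exactly the monomials in $\Gamma$ of degree at most $n$. Riesz representation in their span gives $a_n=P_n\circ\Gamma$ with

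$$\int a_n\theta^\alpha du=\frac{\alpha!}{n!}f_\alpha\quad(|\alpha|=n),\qquad\|a_n\|_{L^2}\le C^n\max_{|\alpha|=n}|f_\alpha| .$$

Then $\|a_n\|_{(s)}\le Z^n\|P_n\|_1\le C^n\max_{|\alpha|=n}|f_\alpha|$. Since $f$ is entire, this decays faster than every exponential. So $G(u,t)=\sum_na_n(u)t^n$ is smooth, and the multinomial formula gives the first identity. For the second, take $a(u,b)=\frac12\partial_bG(u,b)$ and integrate in $b$.

(ii) Choose $\tau$ so that the coordinates of $\theta$ have finite norm. The real homogeneous polynomials of degree $2n$ form a space of dimension at least $cn^{d-1}$. It therefore contains $P$, with $\sup_{\mathbb B_d}|P|=1$, such that the Fourier coefficients of $P\circ\theta$ vanish up to frequency $c'n^{d-1}$. Since $\|P\circ\theta\|_{(s)}\le C^n$,

$$\sup|P\circ\theta|\le C^n\exp\big(-cn^{(d-1)/s}\big).$$

Use the functional of Lemma 2 with $d'=d\le n$ and $Q=P^2$. Let $g$ be a bounded ridge function in the unit direction $e$. Derivatives orthogonal to $e$ integrate to zero against $g$. Hence $\Lambda_Q(g)=Q(e)\Lambda_{Q_e}(g)$, where $Q_e(\xi)=(e\cdot\xi)^{4n}$. As $|\theta|$ is bounded below, a representation of $f_0$ would imply

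$$|\Lambda_Q(f_0)|\le C^n\exp\big(-cn^{(d-1)/s}\big).$$

But $\cosh\ge1$ and (9) give $\Lambda_Q(f_0)\ge8^{-n}/(4n)!$. Since $(d-1)/s>1$, this is a contradiction for large $n$. □

## 4 Conclusions, Discussion, Future Work

A tanh network with bounded weights can be approximated using $d+1$ functions of one variable whose first $r$ derivatives are bounded independently of $d$ and $\varepsilon$. In high dimension, the worst-case price is an output scale of $\exp\Theta(\log^2(1/\varepsilon))$. Training the curve does not remove this price, whereas using about $\log(1/\varepsilon)$ index dimensions reduces it to a polynomial. In fixed dimension, a polynomial price is available for every Gevrey order above $d$ and for none below $d$.

Some cases are not settled here. Theorem 2 gives only upper bounds for $s\ge d$, and Theorem 3 does not cover $s=d-1$. Theorems 1 and 2 concern worst-case approximation, and they do not describe the functions that a smooth tanh layer computes exactly. It would also be interesting to know whether gradient descent on the layer finds representations as economical as those of Theorem 1.
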